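# Entropy Inequalities via Martingale Multipliers and the Near-Optimality of Hamming Balls in Every Even Power of the Hypercube

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first part of this paper sharpens chain-rule entropy bounds by letting their Lagrange multipliers move as martingales. This recovers polynomial factors that tensorization loses. The second part applies the method to the maximal number of pairs at Hamming distance at most $\tau$ in a subset of $\{0,1\}^n$. For every $n$, every radius $k$ and every even $\tau$, the Hamming ball of radius $k$ maximizes the average degree, among sets no larger than itself, up to an absolute constant factor. Earlier general bounds lose a factor that grows with $\tau$. The order of the maximum is also determined for every cardinality if $\tau$ is even and at most the corresponding radius. It is determined for every $\tau$, even or odd, if the cardinality is at least $2^{cn}$, with constants that then depend on $c$. Finally, at every crossover probability up to $1/2$, a ball maximizes noise stability among sets no larger than itself, up to an absolute constant.

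## I. Introduction

Entropy inequalities are an effective tool for counting problems in product spaces. A basic example is the edge-isoperimetric problem for powers of the hypercube. For a nonempty set $\mathcal A\subseteq\{0,1\}^n$, join two distinct points of $\mathcal A$ if their Hamming distance is at most $\tau$. How many edges can this graph have, given $|\mathcal A|$? Sason [1] interpreted it as the confusion graph of a constrained code, and bounded its size by a generalized Han's inequality.

The case $\tau=1$ is classical [2], and subcubes are optimal there. Kleitman's theorem [3] determines when the graph can be complete. Kahn, Kalai and Linial [4] considered general $\tau$ and solved the case $|\mathcal A|=2^{n-1}$. Yu [5] solved the case $|\mathcal A|=2^{n-2}$ for $\tau\le n/2-1$.

For general cardinalities, Rashtchian and Raynaud [6] obtained bounds that are tight within a factor $\exp(O(\tau))$. Kirshner and Samorodnitsky [7] found the correct exponent. At an even distance $d$, their bound is attained by Hamming spheres within a factor $O(d)$. The related problem on the Johnson graph, with a fixed weight, was recently solved asymptotically by Zeng [8].

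This work removes the dependence on the distance. Write
$$N_\tau(\mathcal A)=\bigl|\{(x^n,y^n)\in\mathcal A^2:\ d_{\rm H}(x^n,y^n)\le\tau\}\bigr|,\qquad D_\tau(\mathcal A)=\frac{N_\tau(\mathcal A)}{|\mathcal A|},$$
so that $D_\tau(\mathcal A)-1$ is the average degree. Let $\mathcal B_k$ be the Hamming ball of radius $k$. Our main result (Theorem 2) states that, with an absolute constant $C$,
$$|\mathcal A|\le|\mathcal B_k|\quad\Longrightarrow\quad D_\tau(\mathcal A)\le C\,D_\tau(\mathcal B_k)\qquad\text{for all } n,\ k \text{ and all even } \tau .$$
For odd $\tau$ this is false, and we prove it with $Cn/k$ in place of $C$. When $\log|\mathcal A|=o(n)$, two cases are not settled here: odd $\tau$, and cardinalities between $|\mathcal B_{k-1}|$ and $|\mathcal B_k|$ with $\tau>k$.

The exponential bound of [7] can be derived by applying one single-letter inequality to every term of the chain rule. That derivation uses only the expectations of the distance and of the self-information of the two points. For a uniformly random edge, however, the distance never exceeds $\tau$ and both self-informations equal $\ln|\mathcal A|$ surely. Enforcing such constraints costs a logarithmic amount of entropy. We compute this cost with its exact coefficient, uniformly in all parameters.

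Section II sets the notation. Section III presents the method and the resulting inequality (Theorem 1), and Section IV contains their proofs. Section V treats the extremal problem and noise stability, and uses only the statement of Theorem 1 from the earlier two sections. Elementary estimates are deferred to the Appendix.

## II. Preliminaries and Notation

- Logarithms are natural, $\mathsf H(P)$ is the entropy of a probability mass function (PMF) $P$, and $h$ is the binary entropy function.
- $C$ denotes an absolute constant that may change from line to line. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ are absolute.
- $|x^n|$ is the Hamming weight, and $\mathcal B_k=\{x^n:|x^n|\le k\}$.

For $0<\sigma<\frac12$ and $s>0$, put
$$V=\sigma(1-\sigma),\quad H=h(\sigma),\quad L=\ln\frac{1-\sigma}{\sigma},\quad \bar L=1+L,\quad \ell=L/\bar L,\quad \bar s=\min\{1,s\}.$$
Let $\varepsilon\in(0,V)$ solve $(e^{2s}-1)\varepsilon^2+\varepsilon=V$. Define a PMF $\pi$ on $\{0,1\}^2$ by
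$$\pi(0,1)=\pi(1,0)=\varepsilon,\qquad \pi(0,0)=a=1-\sigma-\varepsilon,\qquad \pi(1,1)=b=\sigma-\varepsilon .$$
Then $ab=e^{2s}\varepsilon^2$, and every $\varepsilon\in(0,V)$ arises from exactly one $s$. Further, let
$$\rho=1-\frac{\varepsilon}{V},\quad \beta=\frac{\ln(a/b)}{2L},\quad \kappa=1-\beta,\quad \kappa_\pm=\kappa\mp\beta\rho,\quad \kappa_0=1,$$
$$\omega=\frac{ab}{V},\quad \gamma=\frac1{\ln(e/\omega)},\quad v=\frac{4}{\frac1a+\frac1b+\frac2\varepsilon},\quad g=\frac{2\kappa_+}{(1+\rho)VL^2},\quad \mu=\frac{1-\rho}{1+\rho}\cdot\frac{1-2\sigma}{L}.$$
We regard these quantities, and
$$\Phi(H,s)=\mathsf H(\pi)-2s\varepsilon ,$$
as functions of $(H,s)$. The function $\Phi$ extends continuously to $0\le H\le\ln2$ and $s\ge0$.

**Lemma 1.** The following hold.

a) $0<\kappa_+\le\kappa\le\kappa_-\le2\kappa<1$ and $\kappa_+\asymp(1-\rho)\ell^2\kappa$. Also $H\asymp V\bar L$, $v\asymp\varepsilon\omega$, $gH^2\asymp\kappa\varepsilon$, $\mu H\asymp\varepsilon$ and $\mu\lesssim1/\bar L$.

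b) $0<\gamma\le1$, $\ \omega\lesssim\gamma^2$, $\ 1/\bar L\lesssim\gamma$, and $\gamma\bar s\lesssim\kappa\lesssim\bar s$.

c) $\partial_s\Phi=-2\varepsilon$, $\ \partial_s^2\Phi=v$, $\ \partial_H\Phi=2\beta$, $\ \partial_H^2\Phi=-g$, and $\partial_H\varepsilon=\mu$. In particular, $\Phi$ is concave in $H$.

d) For fixed $s$, the logarithms of $V,\varepsilon,\omega,v,g$ are $O(1)$-Lipschitz in $\ln H$, and $|\partial_H\mu|\lesssim\gamma\varepsilon/H^2$. For fixed $H$, $\ln v$ is $O(1)$-Lipschitz in $s$.

*Proof:* See the Appendix.

## III. Inequalities via Martingale Multipliers

### A. The Method

**Theorem 1.** Let $0<\sigma<\frac12$, $s>0$ and $\tau\ge0$. Every $\mathcal A\subseteq\{0,1\}^n$ with $1\le|\mathcal A|\le e^{nH}$ satisfies
$$N_\tau(\mathcal A)\le C\;\frac{e^{n\mathsf H(\pi)+s(\tau-2n\varepsilon)}\,\bigl(|\mathcal A|e^{-nH}\bigr)^{2\beta}}{(1+n\varepsilon\omega\bar s^2)^{1/2}\,(1+n\varepsilon\ell^2)^{\kappa}} .\tag{1}$$

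*Proof:* See Section IV-C.

The numerator in (1) is the usual tensorized bound, and the denominator is the new content. There are two ingredients. The first constructs the multipliers. We work on a finite probability space with a filtration $(\mathcal F_i)_{i=0}^n$, where $\mathcal F_0$ is trivial, and write $\mathbb E_i=\mathbb E[\,\cdot\,|\mathcal F_i]$.

**Lemma 2.** Let $K\ge1$ and $0<\delta\le1/(2K)$. Let $\nu_i\ge0$ be predictable, and let $\eta_i$ be martingale differences with $|\eta_i|\le K$ and $\mathbb E_{i-1}\eta_i^2\le\nu_i$. Let $(\theta_i)$ be an adapted process, called the *clock*, with $\theta_0\ge0$ and with decrements $\chi_i=\theta_{i-1}-\theta_i$ that satisfy
$$\chi_i\le K,\qquad \mathbb E_{i-1}\chi_i=\nu_i,\qquad \mathbb E_{i-1}\chi_i^2\le K\nu_i .\tag{2}$$
Put $Z=\mathbb E|\theta_n|$. Then there are predictable $\alpha_i\ge0$ such that the martingale $U_i=\sum_{j\le i}\alpha_j\eta_j$ and the process $r_i=|U_{i-1}|+\sqrt{\alpha_i}$ are bounded in absolute value by $\delta$, and
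$$\mathbb E\sum_i\nu_i\bigl(\alpha_i-\tfrac12U_{i-1}^2\bigr)\ge\tfrac12\ln(1+\theta_0)-C_K\ln\tfrac1\delta-C_K\delta^2Z,\tag{3}$$
$$\mathbb E\sum_i\nu_ir_i^{2+p}\le C_K\bigl(p^{-1}+\delta^2Z\bigr),\qquad 0<p\le1 .\tag{4}$$
The constant $C_K$ depends only on $K$.

*Proof:* See Section IV-A.

The second ingredient is a single-letter inequality. Fix $(\sigma,s)$. Let $(X,Y)\sim P$ be an arbitrary pair of bits, and put
$$u=P(X=1),\quad u'=P(Y=1),\quad y=\tfrac12P(X\ne Y),\quad \imath=-\ln P_X(X),\quad \imath'=-\ln P_Y(Y).$$
With $\psi=\Phi(H,s)-2\beta H$, define the *cost*
$$c(P)=\psi+2sy+\beta\bigl(h(u)+h(u')\bigr)-\mathsf H(P)\tag{5}$$
and three statistics
$$\xi_0=\bar s\bigl[\mathbb 1\{X\ne Y\}-2\varepsilon-\mu(\imath+\imath'-2H)\bigr],\qquad \xi_+=\frac{\imath+\imath'-2H}{\bar L},\qquad \xi_-=\frac{\imath-\imath'}{\bar L}.$$
Their nominal variances are $\nu_0=\bar s^2v$, $\ \nu_+=2(1+\rho)V\ell^2$, and
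$$\nu_-=\begin{cases}2\varepsilon\ell^2,&L\ge1,\\[1mm] \lambda_*\bigl(2\ln2-h(u)-h(u')\bigr),&L<1,\end{cases}\qquad \lambda_*=\frac{\varepsilon\ell^2}{\ln2-H}.\tag{6}$$
For $L<1$ we have $\lambda_*\asymp\varepsilon$. Hence $\nu_-\lesssim\varepsilon$ in both cases.

**Proposition 1.** There are absolute constants $\delta_0>0$ and $C$ with the following property. For every $P$, there are functions $\eta_j$ of $(X,Y)$, $j\in\{0,+,-\}$, with $\mathbb E\eta_j=0$, $|\eta_j|\le C$ and $\mathbb E\eta_j^2\le\nu_j$, such that
$$c(P)+\sum_j\kappa_j\,\mathbb E\bigl[(U_j+\alpha_j\eta_j)\xi_j\bigr]\ge\sum_j\nu_j\Bigl[\kappa_j\bigl(\alpha_j-\tfrac12U_j^2\bigr)-C\bigl(r_j^3+\gamma r_j^{2+\gamma}\bigr)\Bigr]\tag{7}$$
for all numbers $U_j\in\mathbb R$ and $\alpha_j\ge0$ with $r_j:=|U_j|+\sqrt{\alpha_j}\le\delta_0\kappa_j$.

*Proof:* See Section IV-B.

### B. Connections to the Literature

**Remark 1.** The inequality $c(P)\ge0$ is an entropic form of a two-point hypercontractive inequality, and it yields the numerator of (1). Exponential bounds of this kind appear in [7] and [9]. The convexity used below is a symmetric case of the phenomenon studied in [10].

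**Remark 2.** Martingale dual variables are classical in stochastic control [11]. Eldan and Lee [12] used stochastic perturbations to gain logarithmic factors in Gaussian space. No result of [9]–[12] is needed in our proofs.

**Remark 3.** The weight $\kappa_j$ is the cost of steering $\xi_j$, measured relative to its Fisher information. Each statistic contributes $\frac12\kappa_j$ times the logarithm of its total variance. When $\sigma$ is close to $\frac12$, the variance of $\xi_-$ can be moved between coordinates at almost no cost. This is why Lemma 2 allows a random clock.

## IV. Proofs

### A. Proof of Lemma 2

In this subsection, constants may depend on $K$. If $\theta_0<16/\delta^2$, take $\alpha_i=0$. Otherwise, let $S$ be the first index $i$ at which $\theta_i<16/\delta^2$, or $|U_i|>\delta/2$, or $i=n$. Put $\alpha_i=1/\theta_{i-1}$ for $i\le S$, and $\alpha_i=0$ afterwards. Then
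$$|\alpha_i\eta_i|\le K\alpha_i\le\sqrt{\alpha_i}\le\delta/4 .$$
It follows that $|U_i|\le3\delta/4$ and $r_i\le\delta$. Also, $\theta_i\ge\theta_{i-1}/2\ge1$ for $i\le S$.

By convexity of $\theta\mapsto\theta^{-p/2}$, for $i\le S$,
$$\mathbb E_{i-1}\theta_i^{-p/2}-\theta_{i-1}^{-p/2}\ge\tfrac p2\nu_i\alpha_i^{1+p/2}.$$
Summing gives
$$\mathbb E\sum_i\nu_i\alpha_i^{1+p/2}\le2/p .\tag{8}$$
Similarly, $\ln\theta_i\ge\ln\theta_{i-1}-\alpha_i\chi_i-2\alpha_i^2\chi_i^2$ for $i\le S$. By (2), (8) and Jensen's inequality,
$$\mathbb E\sum_i\nu_i\alpha_i\ge\ln\theta_0-\ln\mathbb E\theta_S-C .\tag{9}$$

Let $f(U)=|U|^{2+p}$ with $0\le p\le1$. Then
$$\theta_if(U_i)-\theta_{i-1}f(U_{i-1})=-\chi_if(U_{i-1})+(\theta_{i-1}-\chi_i)\bigl(f(U_i)-f(U_{i-1})\bigr).$$
In the last product, bound the part multiplied by $\theta_{i-1}$ by Taylor's formula. Bound the part multiplied by $\chi_i$ by the Cauchy–Schwarz inequality. For $S'\in\{S,n\}$ this yields
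$$\mathbb E\bigl[\theta_{S'}f(U_{S'})\bigr]+\mathbb E\sum_{i\le S'}\nu_if(U_{i-1})\le\mathbb E\sum_i\nu_i\alpha_ir_i^p\Bigl[\tfrac{(2+p)(1+p)}2+Cr_i\Bigr].\tag{10}$$

Let $\Sigma_p$ be the left side of (4). Using (10) with $S'=n$, and (8), gives
$$\Sigma_p\le C\,\mathbb E\sum_i\nu_i\alpha_ir_i^p+8/p+4\delta^2Z.$$
Since $C\alpha r^p\le\frac12r^{2+p}+C'\alpha^{1+p/2}$, with $C'$ independent of $p$, another use of (8) proves (4).

Next, (10) with $p=0$ and $S'=n$ gives
$$\mathbb E\sum_i\nu_iU_{i-1}^2\le\mathbb E\sum_i\nu_i\alpha_i+C\Sigma_1+\delta^2Z.\tag{11}$$
With $p=1$ and $S'=S$, it gives $\mathbb E[\theta_S|U_S|^3]\le C\Sigma_1$. By the definition of $S$,
$$\mathbb E\theta_S\le16\delta^{-2}+C\delta^{-3}\Sigma_1+Z\le C\delta^{-3}(1+Z).$$
Therefore $\ln\mathbb E\theta_S\le C\ln(1/\delta)+\delta^2Z$. Combining this with (9), (11) and (4) proves (3). ∎

### B. Proof of Proposition 1

*Step 1: Decomposition of the cost.* Complementing both bits changes nothing, so assume $\hat\sigma=(u+u')/2\le\frac12$. Put
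$$\hat H=h(\hat\sigma),\quad \hat V=\hat\sigma(1-\hat\sigma),\quad \zeta=\tfrac12(u-u'),\quad J=2\hat H-h(u)-h(u')\ge0,$$
$$\Gamma(\hat H,y)=\inf_{s'\ge0}\bigl[\Phi(\hat H,s')+2s'y\bigr],\qquad I=\Gamma(\hat H,y)-\mathsf H(P).$$
By Lemma 1c, $\Gamma$ is concave. It equals the entropy of the symmetric PMF with marginal $\hat\sigma$ and off-diagonal entries $\min\{y,\hat V\}$. We claim that
$$I\ge\zeta^2/y,\qquad J\le\min\{1,y/\hat V\}\,I,\tag{12}$$
where $0/0=0$.

Let $f(t)=\ln2-h(\frac{1+t}2)$, a power series in $t^2$ with positive coefficients and leading term $t^2/2$. We have
$$J=2\hat\sigma f\bigl(\zeta/\hat\sigma\bigr)+2(1-\hat\sigma)f\bigl(\zeta/(1-\hat\sigma)\bigr).$$
If $y\le\hat V$, then $I=2yf(\zeta/y)$, and (12) follows from $f(\lambda t)\le\lambda^2f(t)$ for $0\le\lambda\le1$. If $y>\hat V$, then $I=2\hat H-\mathsf H(P)\ge J\ge\zeta^2/\hat V$, which also gives (12).

Now
$$c(P)=\bar c+I-\beta J,\qquad \bar c=\Phi(H,s)+2\beta(\hat H-H)+2sy-\Gamma(\hat H,y).\tag{13}$$
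The function $\bar c$ is convex in $(\hat H,y)$. It is nonnegative by Lemma 1c, and it vanishes at $(H,\varepsilon)$. Introduce the deviations
$$x=\frac{|\hat H-H|}H,\quad z=\frac{|\zeta|}\varepsilon,\quad T=2(y-\varepsilon)-2\mu(\hat H-H),\quad T'=2y-2\varepsilon(\hat H,s),$$
and let $w=x+z+|T|/\varepsilon$. Then
$$\mathbb E\xi_0=\bar s(T+\mu J),\qquad \mathbb E\xi_+=\frac{2(\hat H-H)-J}{\bar L},\qquad \mathbb E\xi_-=\frac{h(u)-h(u')}{\bar L}.\tag{14}$$

Suppose $x\le\frac12$ and $0\le\lambda\le\bar s$. Choose $s'=s\pm\lambda$ in the definition of $\Gamma$, with the sign for which $(s'-s)T'\le0$. Taylor's formula and Lemma 1c–d give
$$\bar c\ge\lambda|T'|-\tfrac12v\lambda^2(1+C\lambda+Cx)+\tfrac12gH^2x^2(1-Cx),\tag{15}$$
$$|T-T'|\lesssim\gamma\varepsilon x^2.\tag{16}$$

We shall fix a small absolute constant $w_0$, and then take $\delta_0$ sufficiently small. Define
$$\eta_j=\begin{cases}\min\{1,\nu_j/\operatorname{Var}\xi_j\}\,(\xi_j-\mathbb E\xi_j),&w\le w_0,\\ 0,&w>w_0,\end{cases}$$
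with $\eta_j=0$ if $\xi_j$ is constant. Then $\mathbb E\eta_j^2\le\nu_j$. The defect $\Delta_j=\nu_j-\mathbb E[\eta_j\xi_j]$ equals $(\nu_j-\operatorname{Var}\xi_j)_+$ in the first case and $\nu_j$ in the second. Inequality (7) is a lower bound on
$$\mathcal L=c(P)+\sum_j\kappa_j\bigl[U_j\mathbb E\xi_j+\tfrac12\nu_jU_j^2-\alpha_j\Delta_j\bigr].$$

*Step 2: Moments when $w\le w_0$.* Here $\hat V$, $u(1-u)$ and $u'(1-u')$ all equal $V(1+O(w))$, and $y=\varepsilon(1+O(w))$. The covariance of $X$ and $Y$ is $\hat V-y+\zeta^2$, and the product of their standard deviations is $\hat V+O(\zeta^2/V)$. Their correlation $\hat\rho$ therefore satisfies
$$1-\hat\rho=(1-\rho)(1+O(w)).$$

Write $L_u=\ln\frac{1-u}u$, so that $\imath=L_uX+\text{const}$. Each of $L_u^2$, $L_{u'}^2$ and $L_uL_{u'}$ equals $L^2+O(\bar L^2w)$. This gives $|\eta_j|\le C$ and $\operatorname{Var}\xi_+\ge\nu_+-CVw$. Moreover,
$$\frac{L_u^2+L_{u'}^2}{2\bar L^2}=\frac{\nu_-}{2\varepsilon}(1+O(w)).\tag{17}$$
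This is immediate for $L\ge1$. For $L<1$, it holds because $L_u^2/(\ln2-h(u))$ is a positive smooth function of $u(1-u)$ on the relevant range, including at $u=\frac12$.

We have $\operatorname{Var}(\imath-\imath')\ge(1-|\hat\rho|)(\operatorname{Var}\imath+\operatorname{Var}\imath')$. If $\hat\rho<0$, then $|\hat\rho|=O(w)$. Thus (17) gives $\operatorname{Var}\xi_-\ge\nu_-(1-Cw)$. Since $u\mapsto|h'(u)|=|L_u|$ is convex, (17) also gives
$$|\mathbb E\xi_-|\le2|\zeta|\sqrt{\nu_-/(2\varepsilon)}\,(1+Cw).\tag{18}$$

If $P$ has full support, the function $(-1)^{X+Y+1}/P(X,Y)$ is orthogonal to every function of $X$ alone or of $Y$ alone. By the Cauchy–Schwarz inequality,
$$\operatorname{Var}\xi_0\ge\bar s^2\,\frac{4}{\sum_{i,i'}1/P(i,i')} .$$
This also holds without full support, when the fraction is read as zero. The fraction is $4$-Lipschitz in each entry of $P$, and it equals $v(\hat H,s)$ when $T'=\zeta=0$. Varying $T'$ changes it by $O(|T'|)$. Varying $\zeta$ then changes it by a factor $1+O(z)$. Altogether,
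$$\Delta_0\lesssim\bar s^2\bigl(|T'|+\varepsilon\omega(x+z)\bigr),\qquad \Delta_+\lesssim Vw,\qquad \Delta_-\lesssim\nu_-w .\tag{19}$$

*Step 3: Completing the squares when $w\le w_0$.* Put
$$q_0=\bar sr_0,\qquad q=\ell r_++\sqrt{\nu_-/\varepsilon}\;r_-,\qquad \mathcal E=\varepsilon\bigl(\omega q_0^3+\gamma q_0q^2+q^3\bigr).$$
By Lemma 1b, each of $q$, $\gamma q_0$ and $\omega q_0$ is $O(\delta_0\kappa)$. We show that $\mathcal L\ge-C\mathcal E$. Young's inequality $\omega(q_0^2q+q_0q^2)\lesssim\omega q_0^3+q^3$ is used without further comment.

Let
$$x_*=\frac{2\kappa_+|U_+|}{gH\bar L},\qquad z_*=|U_-|\sqrt{\frac{\nu_-}{2\varepsilon}},\qquad w_1=x+\frac{|T'|}{\varepsilon}.$$
Then $x_*,z_*\lesssim q$ and $w\lesssim w_1+z$. The definitions also give the exact identities
$$\kappa_+\nu_+U_+^2=gH^2x_*^2,\qquad \kappa_-\nu_-U_-^2=2\kappa_-\varepsilon z_*^2 .$$
Substituting (13), (14), (16), (18) and (19) yields
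$$\begin{aligned}\mathcal L\ge{}&\bar c-\bar s|U_0||T'|+\tfrac12v\bar s^2U_0^2-gH^2x_*x+\tfrac12gH^2x_*^2+\mathcal L_-\\&-C\bigl[(q_0^2+q^2)|T'|+\varepsilon\gamma q_0x^2+\varepsilon(\omega q_0^2+q^2)x\bigr],\end{aligned}\tag{20}$$
where
$$\mathcal L_-=I-(\beta+\vartheta)J-C\kappa\varepsilon qz^2-\varepsilon z(2\kappa_-z_*+Cq')+\kappa_-\varepsilon z_*^2,$$
$$\vartheta=C(\gamma q_0+q),\qquad q'=\kappa qw_1+\omega q_0^2+\kappa q^2 .$$

For small $\delta_0$ we have $\vartheta\le\kappa/2$. Recall that $\kappa_-=1-\beta(1-\rho)$. By (12), the first three terms of $\mathcal L_-$ sum to at least $\tilde\kappa\varepsilon z^2$, where
$$\tilde\kappa\ge\max\{\kappa/8,\ \kappa_--C(\vartheta+w_1)\}.$$
Minimizing the resulting quadratic in $z$ gives
$$\mathcal L_-\ge-C\varepsilon\bigl[q^2(\vartheta+w_1)+qq'+q'^2/\kappa\bigr]\ge-C\varepsilon q^2w_1-C\mathcal E .$$
The term $\varepsilon q^2w_1$ is absorbed by the bracket in (20).

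Apply (15) with $\lambda=\bar s|U_0|+C(q_0^2+q^2)$. This choice is admissible for small $\delta_0$, because $\kappa\lesssim\bar s$. It cancels all the terms in $|T'|$ and leaves
$$\mathcal L\ge\tfrac12gH^2(x-x_*)^2-C\varepsilon\bigl[\kappa x^3+\gamma q_0x^2+(\omega q_0^2+q^2)x\bigr]-C\mathcal E .$$
If $x\le2x_*$, then $x\lesssim q$ and the middle term is $O(\mathcal E)$. Otherwise the first term is $\gtrsim\kappa\varepsilon x^2$. For small $w_0$ and $\delta_0$, half of it absorbs the terms in $x^3$ and $x^2$. The other half absorbs the term linear in $x$, at a loss of $C\varepsilon(\omega q_0^2+q^2)^2/\kappa\lesssim\mathcal E$. Hence $\mathcal L\ge-C\mathcal E$.

It remains to compare $\mathcal E$ with the error in (7). We have $\varepsilon\omega q_0^3\lesssim\nu_0r_0^3$ and
$$\varepsilon q^{2+p}\lesssim\nu_+r_+^{2+p}+\nu_-r_-^{2+p},\qquad 0<p\le1 .$$
If $q_0\le q^\gamma$, then $\gamma q_0q^2\le\gamma q^{2+\gamma}$. Otherwise, since $q_0\le e^{-1/2}$,
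$$q^2\le q_0^{2/\gamma}=q_0^2\,q_0^{2\ln(1/\omega)}\le\omega q_0^2 .$$
This proves (7) when $w\le w_0$.

*Step 4: The case $w>w_0$.* The constant $w_0$ is now fixed. We first show that
$$c(P)\gtrsim\kappa\varepsilon w+\bar s|T|+\kappa J .\tag{21}$$
By (12) and (13), $c(P)\ge\bar c+\kappa I$ and $I\ge J$.

Let $w_2=x+|T|/\varepsilon$, which is a norm of $(\hat H-H,\,y-\varepsilon)$. For $w_2\le w_0/2$, inequalities (15) and (16) give
$$\bar c\ge\lambda|T|-C\varepsilon\omega\lambda^2+c_1\kappa\varepsilon x^2,\qquad 0\le\lambda\le c_1\bar s,$$
with an absolute $c_1>0$. Consequently $\bar s|T|\lesssim\bar c+\kappa\varepsilon$ in this region.

On its boundary $w_2=w_0/2$, we have $\bar c\gtrsim\kappa\varepsilon$. To see this, take $\lambda=0$ if $x\ge w_0/4$, and otherwise take $\lambda$ to be a small multiple of $\bar s$. By convexity of $\bar c$,
$$\bar c\gtrsim\kappa\varepsilon w_2+\bar s|T|\qquad\text{whenever } w_2\ge w_0/2 .$$
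Since $|\zeta|\le y\lesssim\varepsilon(1+w_2)$, this proves (21) for $w_2\ge w_0/2$. If $w_2<w_0/2$, then $z\ge w_0/2$, $y\lesssim\varepsilon$ and $w\lesssim1$. So $I\gtrsim\varepsilon$ by (12), and (21) holds again.

By (14), (21) and Lemma 1, each of $|\mathbb E\xi_0|$, $\kappa_+|\mathbb E\xi_+|$ and $\kappa_j\nu_j$ is $O(c(P))$.

To treat $\xi_-$, use $\mathsf H(P)\le\min\{h(u),h(u')\}+h(2y)$. We also have $\beta\ge\frac12$, and $\psi\ge0$ by concavity of $\Phi$ and $\Phi(0,s)=0$. Thus
$$c(P)\ge\tfrac12|h(u)-h(u')|+2sy-h(2y).$$
Now $h(2y)\le2y\ln(1/\varepsilon)+\varepsilon$. Also $e^s\ge V/\varepsilon$, because $ab\ge V^2$. It follows that $|\mathbb E\xi_-|\lesssim c(P)+\varepsilon+y$, and so $\kappa_-|\mathbb E\xi_-|\lesssim c(P)$ by (21).

Therefore $\mathcal L\ge(1-C\delta_0)\,c(P)\ge0$ for small $\delta_0$. ∎

### C. Proof of Theorem 1

Let $(X^n,Y^n)$ be uniform on the pairs counted by $N_\tau(\mathcal A)$. Let $\mathcal F_i$ be generated by $(X^i,Y^i)$, and let $P_i$ be the conditional PMF of $(X_i,Y_i)$ given $\mathcal F_{i-1}$. An additional subscript $i$ indicates a quantity of Section III evaluated for $P_i$ at $(X_i,Y_i)$. Define
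$$W=\tau-d_{\rm H}(X^n,Y^n)\ge0,\qquad R=\ln|\mathcal A|-\sum_i\imath_i,\qquad R'=\ln|\mathcal A|-\sum_i\imath'_i .$$

If $Q$ is the uniform PMF on $\mathcal A$, then
$$e^{-R}=\prod_i\frac{Q(X_i|X^{i-1})}{P_{i,X}(X_i)}.$$
Each factor has conditional expectation at most $1$. Hence $\mathbb Ee^{-R}\le1$, which gives $\mathbb E|R|\le\mathbb ER+2$. The same holds for $R'$.

The chain rule states that $\ln N_\tau(\mathcal A)=\sum_i\mathbb E\,\mathsf H(P_i)$. By (5) and $\frac12\le\beta\le1$,
$$\ln N_\tau(\mathcal A)\le n\psi+s\tau+2\beta\ln|\mathcal A|+4-\Pi-\sum_i\mathbb E\,c(P_i),\tag{22}$$
where $\Pi=s\,\mathbb EW+\frac12\mathbb E(|R|+|R'|)$.

We apply Lemma 2 to each $j\in\{0,+,-\}$, with the differences $\eta_{j,i}$ of Proposition 1 and with $\delta_j=\delta\kappa_j$. Here $\delta\le\delta_0$ is a small absolute constant. When $\nu_j$ does not depend on $P$, use the clock $\theta_{j,i}=(n-i)\nu_j$, for which $Z=0$. In the remaining case, $j=-$ and $L<1$, use
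$$\theta_{-,i}=\lambda_*\Bigl[2\ln\frac{2^n}{|\mathcal A|}-\sum_{m\le i}\bigl(2\ln2-\imath_m-\imath'_m\bigr)\Bigr].$$
Its decrements are at most $2\lambda_*\ln2$ and have conditional mean $\nu_{-,i}$. The last condition in (2) follows from $\mathbb E(\ln2-\imath)^2\lesssim\ln2-h(u)$. That inequality holds because both sides are continuous on $[0,1]$ and vanish only at $u=\frac12$, to second order. Finally $\theta_{-,n}=-\lambda_*(R+R')$, so $Z\lesssim\Pi$.

In all cases $K$ is absolute. Since $|\mathcal A|\le e^{nH}$,
$$\theta_{0,0}\asymp n\varepsilon\omega\bar s^2,\qquad \theta_{\pm,0}\ge2n\varepsilon\ell^2 .\tag{23}$$

The sums $\sum_i\xi_{j,i}$ for $j=0,+,-$ differ by deterministic constants from
$$\bar s\bigl(\mu(R+R')-W\bigr),\qquad -(R+R')/\bar L,\qquad (R'-R)/\bar L,$$
respectively. Each martingale $U_j$ has mean zero and is bounded by $\delta$. Hence
$$\sum_i\mathbb E\bigl[(U_{j,i-1}+\alpha_{j,i}\eta_{j,i})\xi_{j,i}\bigr]=\mathbb E\Bigl[U_{j,n}\sum_i\xi_{j,i}\Bigr]\le C\delta\,\Pi .$$

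Apply (7) conditionally on $\mathcal F_{i-1}$, and sum over $i$. Use (3), and use (4) with $p=1$ and $p=\gamma$. Since $\kappa_j\ln(1/\kappa_j)\le1$, we obtain
$$\sum_i\mathbb E\,c(P_i)\ge\sum_j\frac{\kappa_j}2\ln(1+\theta_{j,0})-C\ln\frac1\delta-C\delta\,\Pi ,$$
with $C$ independent of $\delta$. Fix $\delta$ so that $C\delta\le1$, and substitute in (22). Inequality (1) follows from (23), the identity $\kappa_++\kappa_-=2\kappa$, and the definition of $\psi$. ∎

## V. A Problem in Extremal Graph Theory

### A. Main Result

**Theorem 2.** There is an absolute constant $C$ such that the following hold for all integers $1\le k\le n$ and $\tau\ge0$, and every nonempty $\mathcal A\subseteq\{0,1\}^n$ with $|\mathcal A|\le|\mathcal B_k|$.

a) If $\tau$ is even, then $D_\tau(\mathcal A)\le C\,D_\tau(\mathcal B_k)$.

b) If $\tau$ is odd, then $D_\tau(\mathcal A)\le C\,\frac nk\,D_\tau(\mathcal B_k)$.

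c) If $\tau$ is odd and $k<n/2$, then $D_\tau(\mathcal A)\le C\sqrt{D_{\tau-1}(\mathcal B_k)\,D_{\tau+1}(\mathcal B_k)}$.

Moreover, if $k<n/2$ and $1\le t<k(n-k)/n$ is an integer, then
$$D_{2t}(\mathcal B_k)\asymp\binom kt\binom{n-k}t\,\min\Bigl\{\sqrt t,\frac n{n-2k}\Bigr\}\,\min\Bigl\{\sqrt{\min\{t,k-t\}},\,\frac1{1-\varphi}\Bigr\},\tag{24}$$
where $\varphi=t^2/\bigl((k-t)(n-k-t)\bigr)$.

### B. Analysis

We prove Theorem 2. Put $t=\lfloor\tau/2\rfloor$.

*Case 1: $k<n/2$ and $1\le t<k(n-k)/n$.* Choose $\sigma=k/n$ and $\varepsilon=t/n$, so that $e^{-2s}=\varphi$. Let $m_0=\min\{t,k-t\}$. Since $a\ge\frac14$,
$$m_0\asymp t(k-t)/k\asymp t\omega .$$

We use a standard consequence of Stirling's formula. A Poisson variable of mean $m\ge1$ takes each nonnegative integer value within $\sqrt m$ of $m$ with probability $\asymp m^{-1/2}$. Similarly, the $\mathrm{Bin}(n,\sigma)$ probabilities are $O(k^{-1/2})$, and they are of this order within $\sqrt k$ of $k$. Since
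$$\binom n{k-i}=e^{nH-iL}\Pr[\mathrm{Bin}(n,\sigma)=k-i],$$
summing over $i\ge0$ gives
$$|\mathcal B_k|\le e^{nH},\qquad |\mathcal B_k|\asymp e^{nH}(1+k\ell^2)^{-1/2}.\tag{25}$$

Define
$$F=\frac{e^{n\mathsf H(\pi)}}{\sqrt{(1+k\ell^2)(1+t\ell^2)(1+m_0\bar s^2)}} .$$
The bound on $D_\tau(\mathcal A)$ given by (1) increases with $|\mathcal A|$, because $2\beta>1$. Also,
$$(1+k\ell^2)^{-\beta}(1+t\ell^2)^{-\kappa}\le\bigl[(1+k\ell^2)(1+t\ell^2)\bigr]^{-1/2},$$
because $t\le k$ and $\beta=1-\kappa>\frac12$. Thus (1) and (25) give
$$D_\tau(\mathcal A)\lesssim e^{s(\tau-2t)}F/|\mathcal B_k| .\tag{26}$$

We next count pairs in the ball. Take nonnegative integers
$$i\le\tfrac14\min\{\sqrt{k-t},\,1/L\},\qquad j\le\tfrac14\min\{\sqrt{m_0},\,1/L\},\qquad m\le\tfrac14\min\{\sqrt{m_0},\,1/s\}.$$
Consider the pairs $(x^n,y^n)$ whose joint type has the counts
$$n_{11}=k-t+m-i-j,\quad n_{10}=t+j-m,\quad n_{01}=t-j-m,\quad n_{00}=n-k-t+i+j+m .$$
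They satisfy $|x^n|=k-i$, $|y^n|=k-i-2j$ and $d_{\rm H}(x^n,y^n)=2t-2m$.

Each count differs from its mean under $\pi^n$ by at most $\frac34$ times the square root of that mean. In particular, each count is positive and comparable to its mean. A multinomial vector is a vector of independent Poisson variables conditioned on their sum. The type therefore has probability $\gtrsim1/(t\sqrt{k-t})$ under $\pi^n$.

Each individual pair of this type has probability
$$e^{-n\mathsf H(\pi)+2sm+2\beta L(i+j)}\lesssim e^{-n\mathsf H(\pi)}.$$
So the type contains $\gtrsim e^{n\mathsf H(\pi)}/(t\sqrt{k-t})$ pairs.

The numbers of choices of $i$, $j$ and $m$ are at least constant multiples of
$$\sqrt{\frac k{1+k\ell^2}},\qquad\sqrt{\frac t{1+t\ell^2}},\qquad\sqrt{\frac{m_0}{1+m_0\bar s^2}},$$
respectively. Indeed, for $L\ge1$ the first two expressions are bounded. For $L<1$, we have $k-t\ge n\sigma^2\gtrsim k$ and hence $m_0\asymp t$. Multiplying these estimates gives $N_{2t}(\mathcal B_k)\gtrsim F$.

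Two modifications of these types handle the next two distances.

- Moving one unit from $n_{11}$ to $n_{10}$ increases the distance by one. It multiplies the number of pairs by a factor $\asymp b/\varepsilon=e^{s-\beta L}\ge e^sk/n$.
- Moving in addition one unit from $n_{00}$ to $n_{01}$ increases the distance by two in total. The total factor is $\asymp ab/\varepsilon^2=e^{2s}$.

Both points stay in $\mathcal B_k$. Therefore
$$N_{2t}(\mathcal B_k)\gtrsim F,\qquad N_{2t+1}(\mathcal B_k)\gtrsim\tfrac kn\,e^sF,\qquad N_{2t+2}(\mathcal B_k)\gtrsim e^{2s}F .$$
Together with (26), these prove Items a)–c).

They also show that $D_{2t}(\mathcal B_k)\asymp F/|\mathcal B_k|$. Formula (24) follows from (25), from $\ell\asymp1-2k/n$ and $\bar s\asymp1-\varphi$, and from Stirling's estimate
$$\binom kt\binom{n-k}t\asymp\frac{e^{n(\mathsf H(\pi)-H)}}{\sqrt{t\,m_0}}.$$

*Case 2: $k<n/2$ and $t\ge k(n-k)/n$.* Take two independent uniform points of $\mathcal B_k$. With probability at least $\frac12$, their weights $i$ and $j$ have the same parity. Given these weights, the number $O$ of common ones is hypergeometric with mean $ij/n$.

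A hypergeometric variable is distributed as a sum of independent Bernoulli variables [13]. Hence $\Pr[O\ge\lfloor ij/n\rfloor]\ge\frac12$ by [14]. Since
$$\frac{i+j}2-\frac{ij}n\le\frac{k(n-k)}n\le t,$$
the integer $(i+j)/2-t$ is at most $\lfloor ij/n\rfloor$. So the distance $i+j-2O$ is at most $2t$ with conditional probability at least $\frac12$. It follows that
$$D_{2t}(\mathcal B_k)\ge|\mathcal B_k|/4\ge D_\tau(\mathcal A)/4,$$
which proves all three items.

*Case 3: $k\ge n/2$.* Fix a set of $d\le n/2$ coordinates, and take a uniform point of the cube. Let $S''$ and $S'$ be the sums of the signs $1-2x_i$ inside and outside this set. The point, and its image under flipping these coordinates, both lie in $\mathcal B_k$ if $S'\ge|S''|$.

Split $S'$ into a sum of $d$ signs and a remainder. By symmetry, the first part is at least $|S''|$ with probability at least $\frac14$. The remainder is independently nonnegative with probability at least $\frac12$. At least half of the vectors in $\mathcal B_\tau$ have weight at most $n/2$. Hence $D_\tau(\mathcal B_k)\ge|\mathcal B_\tau|/16\ge D_\tau(\mathcal A)/16$.

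*Case 4: $k<n/2$ and $t=0$.* Item a) is trivial. Item b) follows from $D_1(\mathcal A)\le n+1$ and $D_1(\mathcal B_k)\ge1+k/2$.

For Item c), count the triples of points of $\mathcal A$ in which the second and third points are within distance one of the first. Their number is at most $3N_2(\mathcal A)$. The Cauchy–Schwarz inequality gives $D_1(\mathcal A)^2\le3D_2(\mathcal A)$. Now apply Item a) with $\tau=2$. ∎

### C. Arbitrary Cardinalities and Comparison of Bounds

Let $D_\tau(n,M)$ be the maximum of $D_\tau(\mathcal A)$ over the sets of size $M\ge2$. For $\tau\ge1$ we have $D_\tau(n,M)\ge2$. The maximal number of edges is therefore $\asymp M\,D_\tau(n,M)$.

**Corollary 1.** Define $k$ by $|\mathcal B_{k-1}|<M\le|\mathcal B_k|$.

a) If $M\ge2^{cn}$ with $c>0$, then for every $\tau$ the ratio $D_\tau(n,M)/D_\tau(\mathcal B_k)$ lies between two positive constants that depend only on $c$.

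b) If $\tau$ is even and $2\le\tau\le k$, then $D_\tau(n,M)\asymp D_\tau(\mathcal B_k)$ with absolute constants.

*Proof:* The upper bounds follow from Theorem 2. In Item a), $k/n$ is bounded below in terms of $c$.

A random $M$-subset of $\mathcal B_k$ shows that
$$D_\tau(n,M)\ge\frac{M-1}{|\mathcal B_k|-1}\,D_\tau(\mathcal B_k)\ge\frac k{n+1}\,D_\tau(\mathcal B_k).$$
This proves Item a), and it proves Item b) when $k>n/4$.

Let $k\le n/4$ and $\tau=2t\le k$. Then $\varphi\le\frac15$, so (24) gives $D_\tau(\mathcal B_k)\asymp\binom kt\binom{n-k}t$. Form a union of translates of the sphere of radius $k-1$ with size between $M/2$ and $M$. Every point of this union has at least
$$\binom{k-1}t\binom{n-k+1}t\ge\frac12\binom kt\binom{n-k}t$$
points of the union at distance $2t$. Adding arbitrary points until the size is $M$ completes the proof. ∎

**Remark 4.** The last construction uses only the distance $d=2t$. Hence, for $2\le 2t\le k\le n/4$, the maximal number of pairs at distance exactly $d$ is
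$$\asymp M\binom kt\binom{n-k}t .$$
In this range, the bound of [7] is larger by a factor of order $d$. The cardinality-only bound of [1] is $\frac12\binom{n-1}{d-1}M\log_2M$. For fixed $k$ and $d$, it is of order $Mn^{d-1}\log n$, while the true order is $Mn^{d/2}$.

**Remark 5.** The parity assumption in Theorem 2a is necessary. We have $D_1(\mathcal B_k)\le1+2k$, whereas the largest subcube of size at most $|\mathcal B_k|$ has $D_1\ge k\log_2(n/k)$. The constant $C$ cannot be replaced by $1$ either. For $n$ large and odd, $\tau=2$ and $M=2^{n-1}$, a subcube has more edges than the ball.

### D. Noise Stability

Let $\mathrm{Stab}_p(\mathcal A)$ be the probability that a uniform point of $\mathcal A$ is still in $\mathcal A$ after passing through a binary symmetric channel with crossover probability $p$. In Gaussian space, half-spaces maximize the analogous quantity [15]. On the cube, [7] shows that balls do so up to a factor polynomial in $n$.

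**Corollary 2.** For all $1\le k\le n$ and $0\le p\le\frac12$, every nonempty $\mathcal A$ with $|\mathcal A|\le|\mathcal B_k|$ satisfies
$$\mathrm{Stab}_p(\mathcal A)\le C\,\mathrm{Stab}_p(\mathcal B_k),$$
where $C$ is absolute.

*Proof:* The cases $p=0$ and $p=\frac12$ are immediate. If $k\ge n/2$, positive semidefiniteness of the noise operator gives $\mathrm{Stab}_p(\mathcal B_k)\ge2^{-n}|\mathcal B_k|\ge\frac12$.

Otherwise, put $z=p/(1-p)<1$. Then
$$\mathrm{Stab}_p(\mathcal A)=(1-p)^n(1-z)\sum_{\tau\ge0}z^\tau D_\tau(\mathcal A).$$
Bound the even terms by Theorem 2a. For odd $\tau$, Theorem 2c and the AM–GM inequality give
$$z^\tau D_\tau(\mathcal A)\lesssim z^{\tau-1}D_{\tau-1}(\mathcal B_k)+z^{\tau+1}D_{\tau+1}(\mathcal B_k).$$
Summing over $\tau$ completes the proof. ∎

## Appendix: Proof of Lemma 1

The definitions give
$$b=\sigma^2(1+\rho e^L),\qquad a=(1-\sigma)^2(1+\rho e^{-L}),$$
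$$\omega=V(1+\rho e^L)(1+\rho e^{-L})=\rho+(1-\rho)^2V\le1,\qquad v=\frac{4\varepsilon\omega}{1+\rho}.$$
We also use $V\asymp e^{-L}$ and $1-2\sigma=\tanh(L/2)\asymp\ell$.

*Item a).* We have $2\kappa L=\ln\frac{1+\rho e^L}{1+\rho e^{-L}}$ and $\kappa_+=(1+\rho)\kappa-\rho$. Write $\Omega(t)=1+\rho^2+2\rho\cosh t$. Then
$$\kappa=\frac1L\int_0^L\frac{\rho(\rho+\cosh t)}{\Omega(t)}\,dt,\qquad \kappa_+=\frac{1-\rho}L\int_0^L\frac{\rho(\cosh t-1)}{\Omega(t)}\,dt .\tag{27}$$
The first integrand equals $\frac12-\frac{1-\rho^2}{2\Omega(t)}$, so it is increasing and less than $\frac12$. The ratio of the second integrand to the first is $\asymp\min\{1,t^2\}$. At least half of the first integral comes from $[L/2,L]$. Hence $\kappa_+\asymp(1-\rho)\ell^2\kappa$. The other assertions follow from $H\asymp V\bar L$ and the definitions.

*Item b).* Put $\phi=\ln(1+\rho e^L)\le\bar L$. Then $\kappa\asymp\phi/\bar L$. For $L\le1$ this follows from (27), and for $L>1$ from $\ln(1+\rho e^{-L})\le\phi/2$.

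The identity
$$2s=\phi+\ln(1+\rho e^{-L})-2\ln(1-\rho)$$
gives $\bar s\asymp\min\{1,\phi\}$, and so $\kappa\lesssim\bar s$.

Since $\ln(1/\omega)=L-\phi+O(1)$, we have $1/\gamma\lesssim\bar L$ and $\bar L\le\phi+C/\gamma$. Thus $\gamma\bar s\bar L\le\phi+C\bar s\lesssim\phi$, which gives $\gamma\bar s\lesssim\kappa$. Finally, $\omega\ln^2(e/\omega)$ is bounded on $(0,1]$.

*Item c).* At fixed $\sigma$, we have $\partial_\varepsilon\mathsf H(\pi)=2s$ and $\partial_\varepsilon s=-2/v$. These give both derivatives in $s$.

At fixed $s$, the equation for $\varepsilon$ gives $d\varepsilon/dV=(1-\rho)/(1+\rho)$. Consequently,
$$\partial_\sigma\Phi=\ln\frac ab,\qquad \partial_\sigma\ln\frac ab=-\frac2{(1+\rho)V}.$$
The derivatives in $H$ follow from $dH/d\sigma=L$ and $dL/d\sigma=-1/V$.

*Item d).* At fixed $s$,
$$\frac{d\ln V}{d\ln H}\asymp1,\qquad \frac{d\rho}{d\ln V}=\frac{\rho(1-\rho)}{1+\rho},\qquad \Bigl|\frac{dL}{d\ln V}\Bigr|\asymp\frac1\ell .$$
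So the logarithms of $V,\rho,1-\rho,\varepsilon,\omega,v$ are Lipschitz in $\ln H$. By (27),
$$\frac{\kappa_+}{L^2}=\rho(1-\rho)\int_0^1\frac{\cosh(Lt)-1}{L^2\,\Omega(Lt)}\,dt .$$
The logarithm of this integrand has derivative $O(\ell)$ in $L$ and $O(1)$ in $\ln\rho$. Hence $\ln g$ is Lipschitz as well.

Next,
$$\Bigl|\frac{d}{dL}\ln\frac{\tanh(L/2)}{L}\Bigr|=\frac1L-\frac1{\sinh L}\lesssim\frac{\ell}{\bar L}.$$
It follows that $|d\ln\mu/d\ln H|\lesssim\rho+1/\bar L\lesssim\gamma$, where we used $\rho\le\omega$. With $\mu H\asymp\varepsilon$, this gives the bound on $\partial_H\mu$.

At fixed $H$, every entry of $\pi$ changes with $s$ at speed $v/2\le2\min\pi$. So $\ln v$ is $2$-Lipschitz in $s$. ∎
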